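# Causal Set Covering Machines Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Short logical rules are easy to read, which makes it tempting to treat them as causal explanations. Godon et al. justify this reading by assuming faithfulness and testing the leaves of a conjunction for invariance across environments. Their theorem does not guarantee that a suitable conjunction is found, and we show that its criteria can accept an effect of the label. We replace them with criteria on pairs of rules. From one environment, these yield at most one candidate model per rule, and one candidate is exactly the causal conjunction. This takes time quadratic in the number of rules and a sample size logarithmic in it. Faithfulness is not needed when the effects of the label depend on the other features only through the label and the environment. The result also holds in any causal graph for almost all mechanisms, and it covers decision trees of bounded depth. Finally, label noise is what makes the problem tractable. Our sample size is inversely proportional to the noise rate, and no efficient learner has a better exponent unless NP = RP.

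## 1 Introduction

A biologist who learns that a disease is predicted by three mutations will want to know whether they cause it. Accuracy cannot settle this question, since a symptom may predict the disease better than its causes do. Comparing several populations helps, but the usual methods for doing so search over subsets of features. This is out of reach when features number in the thousands.

Godon et al. (2023) proposed to avoid this search when the label is a noisy conjunction. Their Invariant Causal Set Covering Machine (ICSCM) adds rules greedily and tests each new leaf for invariance. Its supporting theorem assumes faithfulness and describes a conjunction that has passed all the tests. It gives no sample size and does not show that the greedy search reaches such a conjunction.

In this work, we obtain a recovery guarantee from a different observation. When one causal rule is false, the label is pure noise. That leaf is therefore a randomized experiment on the label, and any feature that responds to the label there must be one of its effects. It suffices to guess this one rule, which we call a *pivot*, to read off all the others.

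**Contributions:**

1. We show that a true pivot determines the causal conjunction exactly, with all the parents and no other feature. This replaces the subset search with one candidate per rule (Theorem 3.1).
2. We give a finite-sample guarantee (Theorem 3.3) and conditions for selecting the right candidate, one of which needs only a single environment (Section 3.3).
3. We prove that neither label noise nor our condition on the label's effects can be dropped, and that our dependence on the noise rate has the optimal exponent among efficient learners, unless NP = RP (Theorem 4.1).

## 2 Background and Related Work

### 2.1 Problem setting

Examples come from finitely many environments $e\in\mathcal E$, with laws $P_e$. One of these, $P=P_0$, is the *reference*, and unsubscripted probabilities and expectations refer to it. The label $Y$ is binary, and each of the $p$ features takes finitely many values.

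The data follow a causal directed acyclic graph $G$, in which the environment $E$ is a root. Hidden variables are allowed, but the parents of $Y$ are observed. We write $X=[X_A,X_B,X_C]$ for the parents of $Y$, its other non-descendants, and its descendants, and we set $Z=(X_A,X_B)$. The problem is *screened* if $X_C\perp Z\mid Y,E$, as in the simulation study of Godon et al.

A *stump* is a non-constant binary function of one feature. Fix a set $\mathcal B$ of stumps and a width $k$. A *rule* is a set of between 1 and $k$ stumps, evaluated as their disjunction, that is not identically 1. Its *sub-rules* are its nonempty subsets, and its *leaf* is the event that it equals 0. Let $\mathcal R$ be the set of rules and $N=|\mathcal R|\le|\mathcal B|^k$. For $H\subseteq\mathcal R$, let $h_H=\bigwedge_{s\in H}s$.

Conjunctions of stumps are the case $k=1$. If $\mathcal B$ is closed under negation, a decision tree of depth $k$ is also some $h_H$, with one rule for each reachable negative leaf.

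**Assumption 2.1.** (Functional form) There are $0<q_0<q_1\le1$ and a non-constant conjunction of rules $h$, depending on exactly the features $X_A$, such that for all $e$,
$$P_e(Y=1\mid Z)=\eta:=q_0+\Delta h,\qquad \Delta=q_1-q_0 .$$

This is the structural equation $Y:=g(h(X_A),\epsilon)$ combined with the causal Markov condition.

**Assumption 2.2.** (Positivity) $P(X=x)>0$ for every $x$.

Let $I=\{s\in\mathcal R:h\le s\}$ be the rules implied by $h$, and let $H^\star$ be its inclusion-minimal members.

**Lemma 2.3.** *We have $h_{H^\star}=h$, and $H^\star$ uses exactly the features $X_A$. If $H^\star\subseteq K\subseteq I$, the minimal members of $K$ are $H^\star$.*

*Proof.* Every member of $I$ contains a member of $H^\star$. This gives the last claim and $h_{H^\star}=h_I=h$. In particular, $H^\star$ uses every parent.

Now split $s\in I$ into its stumps $s_A$ on parents and its remaining stumps, and fix $x^0$ with $s(x^0)=0$. Given $x$ with $h(x)=1$, replace its non-parent coordinates by those of $x^0$. Then $h$, and hence $s$, equals 1, while the remaining stumps vanish. So $s_A$ is nonempty and $s_A(x)=1$. Thus $s_A\in I$, and a minimal $s$ equals $s_A$. ∎

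**Goal:** We aim to recover $H^\star$, and with it both $h$ and $X_A$.

The last assumption concerns the correlation between a rule and the label noise,
$$b(s)=\mathbb E[(Y-\eta)(1-s)] .$$

**Assumption 2.4.** (Visibility) There is $a\in H^\star$ such that $b(s)=0$ for every rule $s$ whose sub-rules are each independent of $Y$ given $a=0$, under $P$.

For screened problems this holds automatically. For general graphs it is a non-cancellation condition (Proposition 3.2). The learner does not know $a$.

### 2.2 Invariant Causal Set Covering Machines

ICSCM extends the Set Covering Machine of Marchand and Shawe-Taylor (2002). It views an ordered conjunction $r_1\wedge\dots\wedge r_d$ as a tree with leaves $\{r_1=\dots=r_{i-1}=1,\ r_i=0\}$ and $\{r_1=\dots=r_d=1\}$.

Theorem 3.1 of Godon et al. assumes faithfulness to a prescribed graph in which $E$ acts on the parents and children of $Y$. It states that if $Y\perp E$ in every leaf, then the conjunction uses all the parents and no child. Other features are removed by a separate pruning step.

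Faithfulness alone does not give this conclusion, because dependencies can cancel within a negative leaf. Appendix A gives a counterexample. We refer throughout to the arXiv version, and have not compared it with the 2026 journal version.

Our hypotheses differ from theirs in both directions. We drop faithfulness and the requirement that $E$ act on every parent, and we replace their graph by visibility. We add positivity and $q_0>0$, and our rules are deterministic and of bounded width. Section 3.5 treats rules that carry their own noise.

### 2.3 Invariant Causal Prediction

Invariant causal prediction (Peters et al., 2016; Heinze-Deml et al., 2018) tests all subsets of features. The guarantees of Fan et al. (2024) and Gu et al. (2024) concern global optima of nonconvex objectives, and Zhang et al. (2026) solve a mixed-integer program. For linear models, Gu et al. (2025) prove that finding an invariant set is NP-hard even when it is identifiable. Efficient linear methods use extra structure, such as additive interventions (Wang et al., 2024).

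Under faithfulness, Franquesa Monés et al. (2026) learn the essential graph with $p^{O(\omega)}$ tests, where $\omega$ is the size of its largest undirected clique. Their guarantee assumes exact tests, whose conditioning sets can be large. In contrast, we build our candidates from the label and two rules at a time.

Some of our ingredients are known. The independence of $Y$ from its parents in a leaf is a context-specific independence (Boutilier et al., 1996). Such relations have been used to identify effects (Tikka et al., 2019) and to orient edges (Günther et al., 2024). Mazaheri et al. (2026) weaken faithfulness using actual interventions. Criterion (ii) below is essentially the clause-elimination test of Angluin and Laird (1988), who also estimate the noise rate from leaves. Choosing the most predictive invariant model follows Rojas-Carulla et al. (2018). To our knowledge, the reduction to one candidate per rule and the accompanying lower bounds are new.

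## 3 Pivoted Set Covering Machines

We now show how one rule of the causal conjunction reveals the rest.

### 3.1 Leaves as experiments

A rule $r$ is a *pivot* if $q_r=P(Y=1\mid r=0)$ lies in $(0,1)$. For a pivot $r$ and a rule $s$, define
$$\begin{aligned}
\theta_r(s)&=P(s=0\mid r=0,Y=1)-P(s=0\mid r=0,Y=0),\\
\mu_r(s)&=\mathbb E[(Y-q_r)(1-s)],\\
D_r(s)&=\max\Big\{|\mu_r(s)|,\ \max_{\emptyset\ne s'\subseteq s}|\theta_r(s')|\Big\}.
\end{aligned}$$
The *utility* of a conjunction is $U(H)=\operatorname{Cov}(Y,h_H)$.

Three margins describe the difficulty of a problem:

- $\beta>0$ is a lower bound on $P(a=0)$.
- $\gamma=\min_{s\notin I}P(h=1,s=0)$, with $\gamma=P(h=1)$ if $I=\mathcal R$. Positivity gives $\gamma>0$.
- $\Lambda\ge1$ satisfies $|b(s)|\le\Lambda\max_{\emptyset\ne s'\subseteq s}|\theta_a(s')|$ for all $s$. It exists by visibility, since $\mathcal R$ is finite.

**Theorem 3.1.** (Pivot criteria) *Let Assumptions 2.1, 2.2 and 2.4 hold. For each pivot $r$, let $K(r)$ be the set of rules $s$ such that*

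*(i) each sub-rule of $s$ is independent of $Y$ given $r=0$, and*

*(ii) $P(Y=1\mid s=0)=P(Y=1\mid r=0)$.*

*Let $H(r)$ be the minimal members of $K(r)$, and let $\mathcal L=\{H(r):r\in H(r)\}$, a list of at most $N$ conjunctions. Then:*

*(a) $H(a)=H^\star$. Hence $\mathcal L$ contains a conjunction that equals $h$ and uses exactly $X_A$.*

*(b) Every other $H\in\mathcal L$ either uses a descendant of $Y$ or satisfies $U(H)\le U(H^\star)-\Delta\beta\gamma$.*

A false rule can pass (ii) only by being correlated with the label noise. The proof shows that (i) exposes this correlation.

*Proof.* Criteria (i) and (ii) together say that $D_r(s)=0$.

**Step 1: True rules are kept.** Let $r\in I$ use no descendant. Its leaf is determined by $Z$, and $\eta=q_0$ on it. So $r$ is a pivot, $q_r=q_0$, and $Y\perp Z\mid r=0$.

By Lemma 2.3, each $s\in H^\star$ is also such a rule, and its sub-rules are functions of $Z$. Therefore
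$$D_r(s)=0\quad\text{for all }s\in H^\star. \tag{1}$$

**Step 2: False rules are rejected by $a$.** Since $Y-q_0=\Delta h+(Y-\eta)$,
$$\mu_a(s)=\Delta\,P(h=1,s=0)+b(s). \tag{2}$$
For $s\notin I$, this gives $\Delta\gamma\le|\mu_a(s)|+|b(s)|\le2\Lambda D_a(s)$. Hence
$$D_a(s)\ge\frac{\Delta\gamma}{2\Lambda}\quad\text{for all }s\notin I. \tag{3}$$

**Step 3: Conclusion.** From here on we use only two inclusions. By (1), $H^\star\subseteq K(r)$ for every descendant-free pivot $r\in I$. By (3), $K(a)\subseteq I$. These and Lemma 2.3 prove (a).

For (b), let $H=H(r)\ne H^\star$, with $r\in H$, use no descendant. If $K(r)\subseteq I$, then $r\in I$ and $H^\star\subseteq K(r)\subseteq I$, which would force $H=H^\star$. So $K(r)$ contains some $s\notin I$. As $h_H\le s$, we get $P(h=1,h_H=0)\ge\gamma$. Both $h$ and $h_H$ are functions of $Z$, so
$$\begin{aligned}
U(H^\star)-U(H)&=\Delta\operatorname{Cov}(h,h-h_H)\\
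&=\Delta\big[P(h=0)P(h=1,h_H=0)+P(h=1)P(h=0,h_H=1)\big]\\
&\ge\Delta\beta\gamma .\qquad∎
\end{aligned}$$

The list depends only on $P$. It therefore contains every conjunction that explains $P$ under our assumptions, whichever graph is used in the explanation. An exhaustive search can find no further explanation in this class.

We next determine when visibility holds. Wherever $\eta(z)<1$, define the effect of the label on a rule by
$$\tau_s(z)=P(s=0\mid Z=z,Y=1)-P(s=0\mid Z=z,Y=0).$$

**Proposition 3.2.** (Visibility) *Under Assumptions 2.1 and 2.2, Assumption 2.4 holds for every $a\in H^\star$ in each of the following cases.*

*(a) The problem is screened. One may then take $\Lambda=1$.*

*(b) $k=1$, and each $\tau_s$ is everywhere positive, everywhere negative, or identically zero.*

*(c) $G$ is any graph whose variables each have a finite number, at least two, of states. The mechanisms of $Y$ and its non-descendants are arbitrary, and the reference probability tables of its descendants avoid a set of Lebesgue measure zero.*

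*Proof.* Conditioning on $Z$, and using $Y\perp Z\mid a=0$, gives
$$b(s)=\mathbb E[\eta(1-\eta)\tau_s(Z)],\qquad \theta_a(s)=\mathbb E[\tau_s(Z)\mid a=0],$$
where values with $\eta=1$ contribute zero. A rule that uses no descendant has $b(s)=0$.

(a) Split $s$ into its stumps $s_Z$ on $Z$ and its stumps $s_C\neq\emptyset$ on $X_C$. By screening, $\tau_{s_C}$ is constant, so it equals $\theta_a(s_C)$. Moreover $\tau_s(z)=\mathbf 1[s_Z(z)=0]\,\tau_{s_C}$. Hence $|b(s)|\le|\theta_a(s_C)|/4$.

(b) Here $\theta_a(s)=0$ forces $\tau_s\equiv0$.

(c) We argue as in Meek (1995). For a stump $c$ on a descendant, $\theta_a(c)$ is a polynomial in the descendants' table entries. It equals 1 when the tables copy $Y$ along a directed path so that $c=1-Y$. It is therefore nonzero almost everywhere. Outside finitely many null sets, every rule that uses a descendant thus has a sub-rule that depends on $Y$ given $a=0$. ∎

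Case (a) has no exceptional parameters. The parents may be arbitrarily dependent, and so may the descendants.

### 3.2 Model construction

Take $m$ independent examples from $P$ and two thresholds $\nu,t>0$. Hats denote plug-in estimates. A rule is *eligible* if its leaf holds at least $\nu m$ examples of each label. For eligible $r$, set
$$\hat K(r)=\{s:\hat D_r(s)\le t\},$$
and form $\hat H(r)$ and $\hat{\mathcal L}$ as in Theorem 3.1.

**Theorem 3.3.** (Finite samples) *Under the assumptions of Theorem 3.1, suppose that*
$$\nu\le\frac{\beta q_0(1-q_0)}2,\qquad t\le\frac{\Delta\gamma}{5\Lambda},\qquad m\ge\frac{2}{\nu t^2}\ln\frac{14N^2}{\delta}.$$
*Then, with probability at least $1-\delta$, conclusions (a) and (b) hold for $\hat H(a)$ and $\hat{\mathcal L}$.*

*Proof.* For eligible $r$ and all $s,y$, consider the empirical versions of
$$P(s=0\mid r=0,Y=y),\qquad q_r,\qquad P(s=0),\qquad P(Y=1),$$
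together with the empirical mean of $(Y-q_r)(1-s)$. There are at most $6N^2$ possible such averages. Each averages at least $\nu m$ variables whose range has length at most 1.

For the two conditional probabilities, condition first on which examples fall in the conditioning event. Hoeffding's inequality then bounds by $2e^{-\nu mt^2/2}$ the probability that a given average is used and errs by more than $t/2$.

Each event $\{a=0,Y=y\}$ has probability at least $2\nu$. By the multiplicative Chernoff bound, $a$ is ineligible with probability at most $2e^{-\nu m/4}\le2e^{-\nu mt^2/2}$. The total failure probability is at most $14N^2e^{-\nu mt^2/2}\le\delta$.

Outside these failures, $|\hat D_r(s)-D_r(s)|\le t$ for all eligible $r$ and all $s$. Rules covered by (1) are therefore kept. Rules covered by (3) have $\hat D_a(s)\ge3t/2$ and are rejected. Step 3 above now applies unchanged. ∎

With the largest permitted thresholds, the sample size is
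$$m=\left\lceil\frac{100\,\Lambda^2}{\beta\,q_0(1-q_0)\,\Delta^2\gamma^2}\,\ln\frac{14N^2}{\delta}\right\rceil. \tag{4}$$

The number of parents enters only through the margins. For example, take a screened problem with binary features and $d\ge2$ independent parents, each false with probability $1/d$, and let $h$ be their conjunction. Fix $q_0$ and $q_1$, and let every other feature take each value with probability bounded below given $h=1$. Then, for $k=1$, (4) is $O(d\log(p/\delta))$.

### 3.3 Model selection

It remains to discard candidates that use descendants. We assign to each $H=\{s_1,\dots,s_d\}$ a family of *cells*, in one of two ways:

- *Leaf cells* are the ICSCM leaves in a fixed order, together with the events $\{s_i=0\}$. There are at most $2N+1$.
- *Table cells* are the joint values of the features used by $H$.

The *instability* of $H$ is
$$\iota(H)=\max_{c,\,e}\big|P_e(c,Y=1)\,P(c,Y=0)-P_e(c,Y=0)\,P(c,Y=1)\big|,$$
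where $c$ ranges over its cells. We call $H$ *stable* if $\iota(H)=0$. By positivity, this means that $Y\perp E$ in every cell.

**Proposition 3.4.** (Selection by invariance) *Under the assumptions of Theorem 3.1, $H^\star$ is the unique stable member of $\mathcal L$ with the largest utility in each of these cases.*

1. *Table cells are used, the joint law is faithful to $G$, and $E$ is a parent of every child of $Y$.*
2. *Leaf cells are used, and no conjunction that passes the ICSCM criteria uses a descendant.*
3. *Leaf cells are used, $k=1$, and some $e$ has $P_e(X_C\mid Y)=P(X_C\mid Y)$ but $P_e(Y=1)\ne P(Y=1)$.*

*For finite samples, suppose instead that for some $0<\rho\le\Delta\beta\gamma$, every conjunction using a descendant has $\iota(H)\ge\rho$ or $U(H)\le U(H^\star)-\rho$. Let $L$ bound the number of cells. In the setting of Theorem 3.3, draw*
$$m'\ge50\rho^{-2}\ln(10NL|\mathcal E|/\delta)$$
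*fresh examples per environment. With probability at least $1-2\delta$, maximizing $\hat U$ over $\{H\in\hat{\mathcal L}:\hat\iota(H)\le\rho/2\}$ returns $H^\star$.*

*Proof.* Each cell of $H^\star$ is determined by $X_A$, and $h$ is constant on it. So $H^\star$ is stable. By Theorem 3.1(b), it suffices to show that candidates using a descendant are unstable.

In case 1, conditioning on a descendant opens a path $E\to V\leftarrow Y$ through some child $V$, and faithfulness applies. Case 2 is immediate. In case 3, let $s\in H(r)$ be a stump on a descendant. By (ii), both labels occur in its leaf. The difference defining $\iota$ at that cell is
$$P(s=0\mid Y=1)\,P(s=0\mid Y=0)\,\big(P_e(Y=1)-P(Y=1)\big)\ne0 .$$

For the last claim, fix $\hat{\mathcal L}$. At most $5NL|\mathcal E|$ probabilities are estimated. By Hoeffding's inequality, all are within $\rho/10$ with probability at least $1-\delta$. Then $\hat\iota$ errs by at most $0.4\rho$ and $\hat U$ by at most $0.3\rho$. So $H^\star$ is retained, and every other retained candidate has a smaller $\hat U$. ∎

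Case 2 says that, under our assumptions, we find the causal conjunction whenever the ICSCM criteria are sound. In a screened problem, case 3 needs just one upstream intervention that changes the frequency of the label, however many parents there are.

Some condition is unavoidable. If a single parent and a single child are independent and identically distributed given $(Y,E)$, exchanging them leaves the data unchanged. With two parents, however, even one environment can suffice.

**Proposition 3.5.** (Selection without environments) *Let Assumptions 2.1 and 2.2 hold with $k=1$. Suppose that $Z$ and the individual descendants are mutually independent given $Y$, under $P$. Suppose also that $a,a'\in H^\star$ use different features and have leaves of probability at least $\beta$. Choose $\nu,t,m$ as in Theorem 3.3, with $\Lambda=1$ and $t\le\Delta\beta\gamma/6$.*

*Put $w_r(s)=(P(Y=1)-q_r)P(s=0)$. Call an eligible $r$ supported if some $s\in\hat K(r)$ on another feature has $\hat w_r(s)>4t$. With probability at least $1-\delta$, a supported pivot exists, and any one with the smallest $\hat q_r$ has $\hat K(r)=H^\star$.*

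*Proof.* Proposition 3.2(a) applies, since its proof uses only $P$. Work on the event from the proof of Theorem 3.3, where also $|\hat w-w|\le3t/2$.

Let $r$ use a descendant, and let $s\in\hat K(r)$ use another feature. Then $r\perp s\mid Y$, so
$$\mu_r(s)=w_r(s)+\operatorname{Cov}(Y,1-s)=w_r(s)+\operatorname{Var}(Y)\,\theta_r(s).$$
Since $D_r(s)\le2t$, we have $|w_r(s)|\le5t/2$ and $\hat w_r(s)\le4t$. So supported pivots use no descendant. The pivot $a$ is supported, because $w_a(a')=\Delta P(h=1)P(a'=0)\ge6t$.

A descendant-free $r\notin I$ has $q_r\ge q_0+\Delta\gamma$, and hence $\hat q_r>\hat q_a$. The selected pivot therefore lies in $I=H^\star$. By Proposition 3.2(a), it satisfies (3) as well as (1), which gives $\hat K(r)=H^\star$. ∎

This result needs neither faithfulness nor an invariance gap. It covers the simulation model of Godon et al., using only one of its two environments.

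### 3.4 The pivoted algorithm

> **Algorithm 1: Pivoted Set Covering Machine**
>
> **Input:** a reference sample, fresh samples from each environment, the rules $\mathcal R$, and thresholds $\nu,t,\rho$.
>
> 1. For each eligible $r$, compute $\hat K(r)$ and its minimal members $\hat H(r)$.
> 2. Keep $\hat H(r)$ if $r\in\hat H(r)$ and, on the fresh samples, $\hat\iota(\hat H(r))\le\rho/2$.
>
> **Output:** the retained conjunction with the largest $\hat U$.

Once the rules are evaluated on the data, step 1 costs $O((m+2^k)N^2)$. With leaf cells, selection costs $O(m'|\mathcal E|N^2)$. The factor $N^2$ replaces ICSCM's $N$ times the conjunction length. In exchange, the search provably succeeds, and no pruning tests are needed.

### 3.5 Noisy rules

If each parent passes through its own noisy rule, the mechanism becomes
$$\eta=q_0+\Delta\prod_{j\in A}\phi_j(X_j),$$
where each $\phi_j$ is non-constant with values in $[0,1]$. At the population level, one rule that can be false with certainty is enough.

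**Proposition 3.6.** (Noisy rules) *Consider a screened problem with this mechanism, $0<q_0<q_0+\Delta\le1$, and positivity. Let $k=1$, let $\mathcal B$ contain all stumps $\mathbf 1[X_j\ne v]$, and suppose that some $\phi_j$ takes the value 0. Set $h=\mathbf 1[\eta>q_0]$, and let $a$ be any stump implied by $h$.*

*Then $h_{H(a)}=h$ and $q_a=q_0$. If $J$ is the set of features that are individually independent of $Y$ given $a=0$, the convex objective*
$$\mathbb E\big[h\,\big(e^{\psi}-(Y-q_a)\psi\big)\big],\qquad \psi=\sum_{j\in J}\psi_j(X_j),$$
*has the unique minimizer $\psi=\ln(\eta-q_0)$, as a function on $\{h=1\}$.*

*Proof.* The function $h$ is a non-constant conjunction of stumps, and Step 1 is unchanged. In (2), the first term becomes $\mathbb E[(\eta-q_0)(1-s)]$, which is positive for $s\notin I$. The proof of Proposition 3.2(a) still gives $b(s)=0$ whenever $\theta_a(s)=0$. So $K(a)=I$.

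The set $J$ contains all non-descendants, so $\ln(\eta-q_0)$ is an admissible $\psi$. By screening, each descendant in $J$ is independent of $(Z,Y)$. Thus $\mathbb E[h(Y-\eta)\psi_j(X_j)]=0$ for every $j\in J$, and we may replace $Y$ by $\eta$ in the objective. Finally, $u\mapsto e^u-(\eta-q_0)u$ is uniquely minimized at $\ln(\eta-q_0)$, and every point of $\{h=1\}$ has positive probability. ∎

One convex program per pivot therefore gives at most $N$ candidate mechanisms, one of which is $\eta$.

## 4 Lower Bounds

Bound (4) diverges as $q_0\to0$, although less noise might be expected to help. We show that this reflects a computational obstacle.

Take binary features, $k=1$, the stumps $X_1,\dots,X_p$, and leaf cells. Call a problem *well separated* if:

- Assumptions 2.1 and 2.2 hold, with $q_0=0$ now allowed;
- $\Delta\ge1/4$, $\gamma\ge1/(8p)$, and every causal rule has a leaf of probability at least $1/(2p)$;
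- every $H\ne H^\star$ has $\iota(H)\ge1/100$.

By Hoeffding's inequality and a union bound over the $2^p$ conjunctions, exhaustive search solves these problems with $O(p+\log|\mathcal E|)$ examples per environment, whatever $q_0$ is.

A learner receives $p$, $|\mathcal E|$, $q_0$ and sample access to each environment. It *succeeds* if it returns $X_A$ with probability at least $2/3$. Let $M=p+|\mathcal E|$.

**Theorem 4.1.** (Hardness) *Unless NP = RP, no learner succeeds on all well-separated problems*

*(a) that are screened and have $q_0=0$, in time $\operatorname{poly}(M)$;*

*(b) that are screened and have $q_0>0$, in time $\operatorname{poly}(M,1/q_0)$ with $\operatorname{poly}(M)\,q_0^{-1+\kappa}$ examples, for any fixed $\kappa\in(0,1]$;*

*(c) that have $q_0=1/2$, in time $\operatorname{poly}(M)$, when visibility is not assumed.*

Algorithm 1 solves the problems in (b) with $\operatorname{poly}(M)/q_0$ examples, so its exponent is optimal.

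*Proof.* We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

**From formulas to equations.** Write such a formula with AND and NOT gates. Give each wire two 0/1 unknowns with $u+\bar u=1$. A NOT gate exchanges them. For an AND gate with inputs $u,v$, add four unknowns satisfying
$$z_{00}+z_{01}+z_{10}+z_{11}=1,\qquad \bar u+z_{10}+z_{11}=1,\qquad \bar v+z_{01}+z_{11}=1 .$$
These force $z_{uv}=1$, and $z_{11}$ is the gate's output. Require the final output to equal 1.

We obtain $p\ge2$ unknowns and sets $S_1,\dots,S_\ell\subseteq[p]$ such that exactly one $A\subseteq[p]$ meets every $S_e$ in exactly one element. This $A$ encodes the satisfying assignment.

**Part (a).** Use environments $0,\dots,\ell$, with $S_0=\emptyset$ and $\lambda=1-1/p$. Let $P_0(Y=1)=1/2$, and $P_e(Y=1)=1/3$ for $e\ge1$. Given $Y=1$, all features equal 1. Given $Y=0$, they are independent, with
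$$P_e(X_j=1\mid Y=0)=\lambda\,2^{-\mathbf 1[j\in S_e]}.$$
These laws can be sampled to negligible error without knowing $A$.

For any $H\subseteq[p]$ and $e\ge1$, the difference defining $\iota$ at the cell $\{h_H=1\}$ equals
$$\tfrac16\,\lambda^{|H|}\big(1-2^{\,1-|H\cap S_e|}\big).$$
Since $\lambda^p\ge1/4$, every $H\ne A$ has $\iota(H)\ge1/48$. On the other hand, in every environment,
$$P_e(Y=1\mid X_A)=q_1h_A,\qquad q_1=\frac1{1+\lambda^{|A|}}\ge\frac12 .$$

The other features are independent of $X_A$ given $(Y,E)$. So this is a screened problem with parents $X_A$, all other features children of $Y$, and $q_0=0$. Positivity holds, each causal leaf has probability $1/(2p)$, and $\gamma\ge\lambda^{|A|}/(2p)\ge1/(8p)$. The problem is well separated, and a learner as in (a) would find $A$.

**Part (b).** Suppose that the learner uses at most $Q\,q_0^{-1+\kappa}$ examples, where $Q=Q(M)\ge1$ is a polynomial. Put $q_0=1/\lceil(400Q)^{1/\kappa}\rceil\le1/400$.

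In the model above, raise $P_e(Y=1\mid X_A)$ from 0 to $q_0$ wherever $h_A=0$, and keep all other mechanisms. Each $P_e$ moves by at most $q_0$ in total variation, so each instability moves by at most $4q_0$. Positivity is preserved, the causal leaf probabilities and $\gamma$ are unchanged, and $\Delta\ge1/4$. The new problem is thus screened and well separated.

Run the learner with this $q_0$, but feed it examples from the original model. The two runs can be coupled to differ with probability at most $Qq_0^{\kappa}\le1/400$. The learner therefore finds $A$ in polynomial time with probability above $1/2$.

**Part (c).** In the original model, replace the label by $Y'=Y\vee\xi$, where $\xi$ is an independent fair bit. Then $P_e(Y'=1\mid X_A)=\frac12+\frac{q_1}2h_A$. Regard the other features as descendants of $Y'$, generated from their conditional law given $(X_A,Y',E)$.

The law of $X$ is unchanged, and every difference defining $\iota$ is halved. So each $H\neq A$ has $\iota(H)\ge1/96$. The problem is well separated and can again be sampled without knowing $A$. ∎

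## 5 Conclusion

A negative leaf of a noisy conjunction acts as an experiment on the label. This reduces the search for the causal parents to one candidate per rule, with a finite-sample guarantee and without faithfulness. Unless NP = RP, neither the noise nor the visibility condition can be removed, and the exponent of the noise rate cannot be improved.

Our results are theoretical, and we make no optimality claim for the other margins in (4). Open questions include mechanisms in which no rule is ever false with certainty, rule lists of unbounded length, and whether the noiseless screened problem stays hard with only two environments.

## Appendix A: Invariant Leaves Can Use a Child

Take binary variables with graph $E\to A\to Y\to C\leftarrow E$, and let $E$ be uniform. Set $P(Y=1\mid A)=\frac14+\frac12A$, and
$$P_0(A=1)=\tfrac12,\quad P_1(A=1)=\tfrac56,\quad P_0(C=1\mid Y)=\tfrac{1+Y}4,\quad P_1(C=1\mid Y)=\tfrac{2(1+Y)}5 .$$
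The probabilities, multiplied by 480, are as follows.

| $(A,Y,C)$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $E=0$ | 135 | 45 | 30 | 30 | 45 | 15 | 90 | 90 |
| $E=1$ | 36 | 24 | 4 | 16 | 60 | 40 | 60 | 240 |

The ordered conjunction $C\wedge A$ has leaves $\{C=0\}$, $\{C=1,A=0\}$ and $\{C=1,A=1\}$. In both environments, the probability of $Y=1$ in these leaves is $2/5$, $2/5$ and $6/7$. The conjunction passes both ICSCM criteria, yet it uses the child $C$.

It remains to check faithfulness. The only pairwise d-separations are $E\perp Y\mid A$ and $A\perp C\mid E,Y$. For every other pair and conditioning set, the next table gives a nonsingular $2\times2$ table of counts, which witnesses dependence.

| Pair | Marginal | Given one variable | Given the other | Given both equal to 0 |
|---|---|---|---|---|
| $E,A$ | 240, 240; 80, 400 | $Y=0$: 180, 60; 60, 100 | $C=0$: 165, 135; 40, 120 | 135, 45; 36, 60 |
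| $E,Y$ | 240, 240; 160, 320 | $A$: d-separated | $C=1$: 60, 120; 64, 256 | 135, 30; 36, 4 |
| $E,C$ | 300, 180; 160, 320 | $A=0$: 165, 75; 40, 40 | $Y=0$: 180, 60; 96, 64 | 135, 45; 36, 24 |
| $A,Y$ | 240, 80; 160, 480 | $E=0$: 180, 60; 60, 180 | $C=0$: 171, 34; 105, 150 | 135, 30; 45, 90 |
| $A,C$ | 205, 115; 255, 385 | $E=0$: 165, 75; 135, 105 | $Y=0$: 171, 69; 105, 55 | d-separated |
| $Y,C$ | 276, 124; 184, 376 | $E=0$: 180, 60; 120, 120 | $A=0$: 171, 69; 34, 46 | 135, 45; 30, 30 |

Two sets that are d-connected contain a d-connected pair, so the distribution is faithful. The example falls under case 1 of Proposition 3.4, which returns the rule $A$ alone.
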